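# Lower Bounds for Learning Latent-Variable PCFGs on Long Sentences

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many skeletal trees are needed to estimate a separable latent-variable PCFG on trees with more than $N$ words, with small $\ell_1$ error relative to the mass of those trees. With $k$ in-terminals and $m\ge2$ hidden states, every estimator needs order $N^{2^{k(m-1)+2}-2}$ trees in the worst case. For the factored rules of Cohen et al. (2012), we prove the bound with an exponent smaller by 2. Their spectral algorithm attains the larger exponent, with grammar-dependent constants, if the expected tree size is finite and each in-terminal can occur arbitrarily often side by side.

## 1 Introduction

A parser is often applied to sentences much longer than most of its training data. An additive error bound says little about such sentences. When the expected tree size is finite, long sentences have exponentially small total probability, so a model can be wrong on all of them and still be close in $\ell_1$.

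Cohen et al. (2012) gave a spectral algorithm for latent-variable PCFGs (L-PCFGs), together with a guarantee that would cover long sentences. Their Theorem 3 states that, with the conditioning parameters fixed, order $N^2$ examples give small *relative* error on a tree of size $N$.

This paper determines the worst-case dependence on $N$, for an error that is only averaged over the long trees. Let $d=k(m-1)$ be the number of symbols that latent annotation adds to the in-terminals. Among separable grammars of finite expected size whose in-terminals can be repeated side by side, the exponent of $N$ is
$$2^{d+2}-2 .$$
Each added symbol therefore roughly doubles the exponent. For a single in-terminal the exponents are as follows.

| Hidden states $m$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| Right-branching grammars (HMMs) | 4 | 6 | 8 | 16 |
| Branching grammars | 6 | 14 | 30 | 510 |

We prove the following results.

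- **A lower bound for all estimators.** Section 5 constructs grammars with short typical sentences and inverse-polynomial singular values. Theorem 1 gives the exponent $2^{d+2}-4$, with explicit constants, in the factored model of Cohen et al. With $O(\log N)$ symbols it gives $2^{\Omega(N)}$ trees. Theorem 2 gives $2^{d+2}-2$ for general rules, and for the spectral algorithm on one fixed factored grammar. Using two copies of a grammar, the bounds for all estimators extend to tagging accuracy, even with unlimited unparsed text.

- **A matching upper bound.** Section 6 assigns an exponent to every separable grammar of finite expected size, and shows that the spectral algorithm achieves it (Theorems 3 and 4). The constants depend on the grammar. They are uniform over shrinking neighborhoods that contain the lower-bound examples.

- **Grammars without small probabilities.** Section 7 shows that right-branching grammars with one in-terminal need order $N^{2m}$ trees, even if the zero parameters are known and all others are at least $0.45$ (Theorem 5). This exponent is also tight.

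## 2 Related Work

L-PCFGs are due to Matsuzaki et al. (2005) and Petrov et al. (2006). The relative-error statement of Cohen et al. (2012) follows one for HMMs by Foster et al. (2012); section 8 explains its relation to our bounds. The journal version (Cohen et al., 2014) instead bounds an unnormalized $\ell_1$ error, as Hsu et al. (2009) do for HMMs. Those additive results are consistent with ours. The hardness result of Mossel and Roch (2005) is computational and concerns singular models. Chen et al. (2025) and Yang et al. (2026) study length generalization for exact identification from labeled strings. We know of no earlier lower bound on the exponent studied here.

Several of our tools are borrowed. Banderier and Drmota (2015) classify the singularities of context-free generating functions, including the high-order poles that we use. Stewart et al. (2015) bound the sensitivity of least fixed points of monotone polynomial systems; we need a sharp bound for coefficients. Our feedback rule is a branching analogue of perturbing the corner of a Jordan block (Wilkinson, 1965). Section 7 matches moments, in the manner of Diakonikolas et al. (2016) and Heinrich and Kahn (2018). The testing argument is Le Cam's (see Tsybakov, 2009).

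## 3 Notation

We write $[n]=\{1,\dots,n\}$, $e_h$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The $n$th coefficient of a power series $f$ is $f_n$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$ or on the sample size $M$. We write $f\asymp g$ for $cg\le f\le Cg$.

For distributions $p,p'$, let
$$\chi^2(p'\|p)=\sum (p'-p)^2/p,\qquad H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2 .$$
Then $H^2\le\chi^2$, and samples of size $M$ from $p$ and $p'$ are at total variation distance at most $\sqrt{MH^2}$.

## 4 L-PCFGs and the Estimation Problem

**Grammars.** An L-PCFG has a finite set $\mathcal R$ of skeletal rules. These are of the form $a\to b\,c$ for an in-terminal $a$, or $a\to x$ for a pre-terminal $a$ and a word $x$. There are $k$ in-terminals, and each non-terminal $a$ has $m_a\le m$ hidden states. A *symbol* is a pair $a(h)$. All our examples have $m_a=m$ throughout, except in section 7.

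The array $\theta$ lists the root probabilities $\pi_i$ of the in-terminal symbols. It also lists the probabilities $\theta(i\to j\,l)$ and $\theta(i\to x)$ of all annotations of rules in $\mathcal R$, zeros included. The probability $p_\theta(t)$ of a skeletal tree (s-tree) is the sum over its annotated derivations, and we require $\sum_t p_\theta(t)=1$. Each $p_\theta(t)$ is a polynomial in $\theta$ with nonnegative coefficients, so it can be evaluated at any array. We write $\theta+\eta$ for the result of adding $\eta$ to every entry.

A grammar is *factored* if the states of two siblings are independent given the parent symbol and the skeletal rule. This is the model of Cohen et al. (2012). Petrov et al. (2006) and Cohen et al. (2014) allow general rules.

**The spectral algorithm.** Let $\phi,\psi$ be bounded, finite-dimensional feature maps. For a node $v$ with children $v',v''$, let $t_v$ and $o_v$ be its inside and outside trees. Define
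$$\Omega^a=E\sum_{v:\,a}\phi(t_v)\psi(o_v)^\top,\qquad D^{a\to bc}=E\sum_{v:\,a\to bc}\psi(o_v)\otimes\phi(t_{v'})\otimes\phi(t_{v''}),$$
$$D^{a\to x}=E\sum_{v:\,a\to x}\psi(o_v),\qquad D^a=E\big[\phi(t)\,[[\text{the root label is }a]]\big].$$
The sums range over all nodes with the given label or rule, as Cohen et al. recommend in practice. (Choosing one uniform node per tree would introduce a weight that depends on $t_v$ and $o_v$ jointly.)

The algorithm replaces these moments by averages over $M$ independent s-trees. It takes the top $m_a$ left and right singular vectors $U^a,V^a$ of $\Omega^a$, and sets $\Sigma^a=U^{a\top}\Omega^aV^a$. Its output is
$$C^{a\to bc}=\big((\Sigma^a)^{-\top}V^{a\top}\otimes U^{b\top}\otimes U^{c\top}\big)D^{a\to bc},$$
$$c^\infty_{a\to x}=(\Sigma^a)^{-\top}V^{a\top}D^{a\to x},\qquad c^1_a=U^{a\top}D^a .\tag{1}$$
Contracting these tensors along $t$ gives $\hat p(t)$.

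A grammar with its features is *separable* if every $\Omega^a$ has rank $m_a$. Let $\sigma$ be the least nonzero singular value of these matrices. We call a separable grammar *admissible* if it has finite expected tree size and infinitely many trees of positive probability.

**The error.** Let $\mathcal L_N$ be the set of s-trees with more than $N$ words, and let
$$\mathrm{err}_N(\hat p,p)=\frac{\sum_{t\in\mathcal L_N}|\hat p(t)-p(t)|}{p(\mathcal L_N)} .$$
This quantity controls parsing. The algorithm of Goodman (1996) maximizes $\sum_t\hat p(t)\,\mathrm{recall}(\tau,t)$ over parses $\tau$, and recall lies in $[0,1]$. Using $\hat p$ in place of $p$ therefore loses at most $\mathrm{err}_N$ in expected recall, conditional on $\mathcal L_N$.

## 5 Lower Bounds

### 5.1 Hard Pairs

**Definition 1.** Grammars with distributions $p,p'$ form an *$(N,M)$-hard pair* if
$$p'(\mathcal L_N)\ge100\,p(\mathcal L_N)>0\qquad\text{and}\qquad M\chi^2(p'\|p)\le0.01 .$$

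**Lemma 1.** *Let $p,p'$ be an $(N,M)$-hard pair.*

1. *Every estimator that sees $M$ s-trees has $\mathrm{err}_N>0.9$ with probability at least $0.45$, under one of the two grammars.*
2. *Suppose the pair has a single pre-terminal. Make two copies of the non-terminals, with a shared vocabulary. Let $\mathcal H^+$ be the equal mixture of $p'$ on the first copy and $p$ on the second, and let $\mathcal H^-$ reverse these roles. Conditional on $\mathcal L_N$, a tagger that knows the grammar has expected accuracy above $0.99$. Any tagger trained on $M$ s-trees and any number of unparsed sentences has expected accuracy at most $0.55$ under one of $\mathcal H^\pm$.*

*Proof.* The two samples are at total variation distance at most $0.1$. Error at most $0.9$ requires $\hat p(\mathcal L_N)\le1.9\,p(\mathcal L_N)$ under $p$, and $\hat p(\mathcal L_N)\ge10\,p(\mathcal L_N)$ under $p'$. These events are disjoint, so the two success probabilities sum to at most $1.1$.

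For part 2, a long tree comes from the $p'$ copy with probability at least $100/101$, so always using that copy's tag is accurate. The grammars $\mathcal H^\pm$ have the same sentence distribution, and for each sentence they exchange the posterior probabilities of the two copies. Hence the two accuracies of any fixed tagger sum to at most 1. Since $H^2(\mathcal H^+,\mathcal H^-)=H^2(p,p')$, training adds at most $0.1$ to this sum. ∎

### 5.2 A Tower of Hidden States

Fix $k\ge1$ and $m\ge2$, and set
$$d=k(m-1),\qquad K=2^d-1,\qquad r=2^{-12}k^{-2},\qquad q=r/(8k).$$
The words are $[m]$. There is one pre-terminal $T$, and $T(h)$ always emits $h$. Whenever $a(h)$ has a child labeled $T$, that child's state is drawn independently from
$$B_h=(\mathbf 1+e_h)/(m+1).$$
The root is uniform over the $km$ in-terminal symbols.

We call the symbols $a(1)$ the *background*, and list the other in-terminal symbols as $v_1,\dots,v_d$. For $\eta\in[0,1]$, the grammar $\mathcal G_\eta$ has the following rules, where $a,b,c$ range over the in-terminals.

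| Type | Rule | Probability |
|---|---|---|
| background | $a(1)\to T\ b(1)$ and $a(1)\to b(1)\ T$ | $q$ each |
| background | $a(1)\to b(1)\ c(1)$ | $q^2$ each |
| chain | $v_l\to T\ v_l$ | $r$ |
| split | $v_l\to v_{l-1}\ v_{l-1}$, for $l\ge2$ | $r^2$ |
| feedback | $v_1\to v_d\ v_d$ | $\eta r^2$ |
| stop | any in-terminal symbol $\to T\ T$ | the remainder |

Every stop probability exceeds $1/2$. The grammar is factored, because the parent symbol and the skeletal rule determine the states of the in-terminal children.

Without feedback, a tower derivation spreads its length over at most $K$ chains. One feedback rule allows $3K$ chains, which gains a factor of order $N^{2K}$. The background can generate every s-tree, and so hides the feedback in short trees.

**Theorem 1.** *Let $k\ge1$, $m\ge2$ and*
$$1\le M\le 10^{-8}k^{-2}m^{-3}\Big(\frac{N}{24K}\Big)^{4K}.$$
*With $\eta=100km(24K/N)^{2K}$, the factored grammars $\mathcal G_0,\mathcal G_\eta$ form an $(N,M)$-hard pair. Both give every s-tree positive probability and have expected sentence length below 3. Both have $\sigma\ge2^{-16}k^{-4}(m+1)^{-3}$ for the same local indicator features.*

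*Proof:* See section 9.1.

In particular, take $d=\lfloor\log_2(N/48)\rfloor$, with either $k=1$ or $m=2$. Then $\sigma\ge1/\mathrm{polylog}(N)$, and $2^{\Omega(N)}$ trees are necessary.

### 5.3 The Exact Exponent

We gain another factor of $N$ in sensitivity by allowing feedback at each step of a chain. Let $b(w)$ be the probability generating function of the number of in-terminal nodes in a background derivation, and let $\beta=b(1/r)$. Section 9.1 shows that $1/(2r)\le\beta<\infty$. Let $a$ be the label of $v_1$.

To obtain $\mathcal G'_\eta$, delete the chain and feedback rules of $v_1$, add the rules below, and again give the remaining mass to the stop rules.

| Rule | Probability |
|---|---|
| $v_1\to T\ v_1$ | $r/2$ |
| $v_1\to a(1)\ v_1$ | $r/(2\beta)$ |
| $a(1)\to v_d\ v_d$ (feedback) | $\eta r^2$ |

The grammar $\mathcal G'_0$ is factored. For $\eta>0$, $\mathcal G'_\eta$ uses general rules.

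**Theorem 2.** *The grammars $\mathcal G'_\eta$ have the support, length and singular value properties of Theorem 1. For fixed $k\ge1$ and $m\ge2$ there are $c,C>0$ such that the following hold for all large $N$.*

1. *If $M\le cN^{4K+2}$ and $\eta=CN^{-(2K+1)}$, then $\mathcal G'_0,\mathcal G'_\eta$ form an $(N,M)$-hard pair.*
2. *If $M\ge CN^{4K+2}$, then on the fixed grammar $\mathcal G'_0$ the spectral algorithm with these features has $\mathrm{err}_N\ge cN^{2K+1}/\sqrt M$ with probability at least $c$.*

*Proof:* See section 9.5.

Here $4K+2=2^{d+2}-2$. In part 2, no parameter of the grammar depends on $N$.

## 6 The Spectral Algorithm Attains the Bound

Let $\theta$ be admissible, and let $|t|$ be the number of rules in $t$. For each symbol $i$, put
$$y_i(z)=\sum_tp_\theta(t\mid i)\,z^{|t|}.$$
Let $\rho$ be the least radius of convergence of these series. Section 9.2 shows that $1<\rho<\infty$, and that there are numbers $\alpha_i\ge0$ with $y_i(\rho(1-s))\asymp s^{-\alpha_i}$ as $s\downarrow0$.

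**Definition 2.** The *sensitivity exponent* of $\theta$ is
$$\kappa=1+\max\Big\{0,\ \max_{i\to j\,l}\,(\alpha_j+\alpha_l-\alpha_i)\Big\}.$$
The inner maximum is over all annotations of binary rules in $\mathcal R$, including those of probability zero.

**Theorem 3.** *Let $\theta$ be admissible, and let $A>0$ and $\delta>0$. There is a constant $C$, depending on these and on the features, with the following property. Let $N\ge C$ and $M\ge CN^{2\kappa}$. Let $\theta'$ be any L-PCFG on the same symbols and skeletal rules with*
$$|\theta'-\theta|\le A\theta/N+AN^{-\kappa}\quad\text{entrywise}.\tag{2}$$
*Given $M$ trees from $\theta'$, the spectral algorithm has $\mathrm{err}_N(\hat p,p_{\theta'})\le CN^\kappa/\sqrt M$ with probability at least $1-\delta$.*

*Proof:* See section 9.3.

Call an in-terminal *repeatable* if trees of positive probability can contain arbitrarily many nodes with that label, none above another. Unbounded coordination is an example. Call a grammar *right-branching* if every left child is a pre-terminal.

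**Theorem 4.** *Every admissible grammar has $\kappa\le2^{km+1}-1$. If all its in-terminals are repeatable, then $\kappa\le2^{k(m-1)+1}-1$. If it is right-branching, then $\kappa\le km$.*

*Proof:* See section 9.4.

In the repeatable case this gives $2\kappa\le4K+2$. The grammar $\mathcal G'_0$ is in this class and has $\kappa=2K+1$. The hard pair of Theorem 2 lies in its neighborhood (2). On that neighborhood, order $N^{4K+2}$ trees are therefore necessary for every estimator and sufficient for the spectral algorithm.

## 7 Grammars without Small Probabilities

The hard pairs of section 5 differ in a rule of small probability. Excluding such rules does not restore the exponent 2.

**Theorem 5.** *For each $m$ there is $c>0$ such that, for all large $N$ and all $M\le cN^{2m}$, there is an $(N,M)$-hard pair of admissible, factored, right-branching grammars with these properties:*

- *there is one in-terminal with $m$ states and one pre-terminal with one state;*
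- *the two grammars have the same zero parameters, and every other parameter is at least $0.45$;*
- *$\sigma\ge c$, and both grammars satisfy (2) for a fixed admissible $\theta$ and a fixed $A$.*

*Proof:* See section 9.6.

By Theorems 3 and 4, the exponent $2m$ is tight.

## 8 Discussion

Theorem 3 of Cohen et al. (2012) assumes $\Lambda>0$, where $\Lambda$ is the least absolute entry of several projected moments and of the matrices $(\Sigma^a)^{-1}$. With paired singular vectors, $\Sigma^a$ is diagonal, so $\Lambda=0$ whenever $m\ge2$. Foster et al. (2012) suggest rotating the projections to increase $\Lambda$.

The bound cannot hold after such a rotation. In $\mathcal G_0$ the features have dimension $m$, and identity projections make every entry of every $D$ positive. A small generic rotation of $V^a$ then makes every entry of $(\Sigma^a)^{-1}$ nonzero. By continuity, $\Lambda$ stays bounded below for small $\eta$. This reasoning applies to either way of sampling nodes. Yet by (4) below, some tree with $N+1$ words has probabilities that differ by a factor of 100 under two grammars that $O(N^2)$ trees cannot distinguish. The argument of Foster et al. carries entrywise relative errors through a sum whose terms can have both signs, and cancellation invalidates that step.

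Our results leave three questions open.

1. For estimators promised a factored grammar with repeatable in-terminals, we place the exponent only between $4K$ and $4K+2$.
2. Theorem 3 is locally uniform. We give no constant that depends on $k$, $m$ and $\sigma$ alone.
3. Suppose all nonzero parameters are promised to be bounded below. The spectral algorithm still has the exponential exponent (Theorem 2), but for arbitrary estimators we prove only $2m$.

## 9 Proofs

### 9.1 Proof of Theorem 1

In this subsection $n$ counts in-terminal nodes, so a tree has $n+1$ words. There are at most $4^{n-1}$ binary shapes with $n$ such nodes. With the words summed out, a background derivation has probability at most $q^{n-1}$. Hence
$$b_n\le(4kq)^{n-1}=(r/2)^{n-1}.\tag{3}$$
Thus $b$ converges for $|w|<2/r$, and $\beta\ge b_1/r\ge1/(2r)$. It follows that, in both families, a rule with $j$ in-terminal children has probability at most $r^j$.

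**Lemma 2.** *For $\eta\in[0,1]$, both $\mathcal G_\eta$ and $\mathcal G'_\eta$ have the support, length and singular value properties of Theorem 1. In each family, $\chi^2(p_\eta\|p_0)\le100m\eta^2$.*

*Proof.* The background generates every s-tree. An in-terminal has at most $2r$ in-terminal children in expectation. The expected number of words is thus at most $1+1/(1-2r)<3$.

Let $\phi(t)=e_x$ if $t$ is the rule $T\to x$, or if $t$ begins with a stop rule and has first word $x$. Let $\psi(o)=e_x$ if the node has left sibling $T\to x$, and its own label is either $T$ or its parent's label. In all other cases the features are zero.

Every rule $a\to T\,a$ preserves the hidden state. So each $\Omega^a$, including $\Omega^T$, has the form $\sum_h\lambda_hB_hB_h^\top$. Considering only rules applied at the root gives $\lambda_h\ge q/(2km)$. The matrix with columns $B_h$ has least singular value $1/(m+1)$. Therefore
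$$\sigma\ge\frac{q}{2km(m+1)^2}\ge2^{-16}k^{-4}(m+1)^{-3}.$$

Now fix an s-tree $t$. Its background derivation gives
$$p_0(t)\ge\frac{q^{n-1}2^{-n}}{km\,(m+1)^{n+1}} .$$
The tree has at most $m2^{n-1}$ possible derivations: there are $m$ root states, and at most two choices at each non-stop node. The probability of each derivation is the product of

- $r^{n-1}/(km)$;
- a word factor of at most $(2/(m+1))^{n+1}$;
- $n$ functions of $\eta$, each 1-Lipschitz and with values in $[0,1]$.

Consequently
$$|p_\eta(t)-p_0(t)|\le\frac{n\eta}{k}(2r)^{n-1}\Big(\frac2{m+1}\Big)^{n+1}.$$
There are at most $4^{n-1}k^nm^{n+1}$ such trees. Since $128kr^2/q=1/4$,
$$\chi^2(p_\eta\|p_0)\le32m\eta^2\sum_{n\ge1}n^2\Big(\frac{128kr^2}{q}\Big)^{n-1}=32\cdot\frac{80}{27}\,m\eta^2\le100m\eta^2.\qquad∎$$

The hypothesis of Theorem 1 gives $100m\eta^2M\le0.01$. Since $M\ge1$, it also gives $\eta\le1$ and $N\ge24K$. It remains to compare the probabilities $\ell_\eta(n)$ and $\ell_0(n)$ of having exactly $n\ge N$ in-terminal nodes.

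Deleting the chain steps from a tower derivation leaves its *outline*. An outline with $j$ in-terminal nodes extends to $n$ nodes in $\binom{n-1}{j-1}$ ways. Without feedback, an outline from a given root is a rooted subtree of the full splitting tree, which has at most $K$ nodes. So there are at most $2^K$ outlines. Each extension has probability at most $r^{n-1}$. Together with (3), this gives
$$\ell_0(n)\le2^Kr^{n-1}\binom{n-1}{K-1}.$$

For a lower bound on $\ell_\eta(n)$, take the full outline from $v_d$, apply feedback at one of its $v_1$ nodes, and attach two more full outlines. The result has $3K$ nodes, so
$$\ell_\eta(n)\ge\frac{\eta}{km}\,2^{-3K}r^{n-1}\binom{n-1}{3K-1}.$$
As $n\ge6K$,
$$\frac{\ell_\eta(n)}{\ell_0(n)}\ge\frac{\eta}{km}\,2^{-4K}\prod_{j=K}^{3K-1}\frac{n-j}{j}\ge\frac{\eta}{km}\Big(\frac n{24K}\Big)^{2K}\ge100.\tag{4}$$
Summing over $n\ge N$ completes the proof. ∎

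### 9.2 Generating Functions

We use the following standard facts (Flajolet and Sedgewick, 2009, Theorems VI.5, VII.7 and VII.8). An algebraic power series has finitely many singularities $\zeta$ on its circle of convergence. At each one it has an expansion in rational powers of $1-z/\zeta$. Its coefficients are asymptotically the sum of the contributions of these singularities. A leading singular term $c_\zeta(1-z/\zeta)^{-\gamma}$ contributes $\zeta^{-n}n^{\gamma-1}(c_\zeta/\Gamma(\gamma)+o(1))$.

**Lemma 3.** *Let $0<\rho<\infty$. Let $f\ne0$ be an algebraic series with nonnegative coefficients that converges for $|z|<\rho$. Then $f(\rho(1-s))\asymp s^{-\alpha}$ for some $\alpha\ge0$, called the order of $f$. Moreover:*

1. *$f_n\le C\rho^{-n}n^{\alpha-1}$ for $n\ge1$.*
2. *If $\alpha>0$, there is $L$ such that $\sum_{j=n}^{n+L}f_j\ge c\rho^{-n}n^{\alpha-1}$ for all large $n$.*
3. *With $\|f\|_z=\sup_n nf_nz^n$, we have $\|f\|_z\le Cf(z)$ for $\rho/2\le z<\rho$.*

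*Proof.* The expansion at $\rho$ gives $\alpha$. Because $|f(z)|\le f(|z|)$, every singular term on $|z|=\rho$ has $\gamma\le\alpha$. This proves part 1.

If $\alpha>0$, then
$$f_n\rho^nn^{1-\alpha}=\sum_\omega c_\omega\omega^{-n}+o(1),$$
a finite sum over $|\omega|=1$ with $c_1>0$. Over a long enough window of fixed length, the terms with $\omega\ne1$ average to less than $c_1/2$ in absolute value. This proves part 2.

Part 3 follows from part 1 and $n^\alpha(1-s)^n\le Cs^{-\alpha}$. ∎

Now let $\theta$ be admissible. The vector $y$ solves the system $y=zP(y)$, where
$$P_i(y)=\sum_x\theta(i\to x)+\sum_{j,l}\theta(i\to j\,l)\,y_jy_l .$$
This is a context-free system, so its components are algebraic (Flajolet and Sedgewick, 2009, section VII.6). There are infinitely many trees of positive probability, each with probability at least $c^{|t|}$. Hence $\rho<\infty$.

Suppose that $0<z\le\rho$ and all $y_i'(z)$ are finite. We have $y'=P(y)+zP'(y)y'$ and $P(y)>0$. So the nonnegative matrix $zP'(y)$ strictly decreases every coordinate of the positive vector $y'$, and has spectral radius below 1. The implicit function theorem continues $y$ analytically through $z$. Pringsheim's theorem then forces $z<\rho$.

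Separability implies that every symbol occurs with positive probability. Finite expected size thus makes every $y_i'(1)$ finite, and so $\rho>1$. The same argument shows that some $y_i'(\rho)$ is infinite. The largest order $\nu$ of the series $y_i'$ is therefore positive.

Let $Y=\sum_i\pi_iy_i$. Fixing one outside derivation for symbol $i$ shows that $Y$ dominates $cz^jy_i$ coefficientwise, for some $j$. Hence $Y'$ also has order $\nu$.

### 9.3 Proof of Theorem 3

A tree is in $\mathcal L_N$ exactly when $|t|>2N$. Put $\tau_N=\rho^{-2N}N^{\nu-2}$. The main step bounds the mass of long trees when all parameters are increased, including the zero ones.

**Lemma 4.** *Fix $A>0$ and let $\bar\theta=(1+A/N)(\theta+AN^{-\kappa})$. For large $N$, we have $p_{\bar\theta}(\mathcal L_N)\le C\tau_N$. Every L-PCFG $\theta'$ satisfying (2) has $p_{\theta'}(\mathcal L_N)\ge c\tau_N$.*

*Proof.* Apply part 2 of Lemma 3 to $zY'$. Under $\theta$, the trees with $2N<|t|\le2N+1+L$ have mass at least $c\tau_N$. Since $\kappa\ge1$, we have $\theta'\ge(1-C/N)\theta$. This proves the second claim.

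For the first claim, let $Q$ be $P$ with every rule entry replaced by 1. Let $y^\eta$ be the series solution of $y^\eta=z(P+\eta Q)(y^\eta)$, and write
$$u^\eta=y^\eta-y=\sum_{j\ge1}\eta^ju^{(j)} .$$
We first bound the value of $u^\eta$ near $\rho$, and then its coefficients.

*The value.* Let $z=\rho(1-2s)$ and $z'=\rho(1-s)$, with $s>0$ small enough that $z\ge(1+\rho)/2$. By Definition 2,
$$Q_i(y(z'))\le Cs^{1-\kappa}y_i(z').$$
Also $zP(y(z'))=(z/z')\,y(z')\le(1-s)\,y(z')$. So there is $c_0>0$ such that $\eta\le c_0s^\kappa$ implies
$$z(P+2\eta Q)(y(z'))\le y(z').$$
Induction on derivation height gives $y^{2\eta}(z)\le y(z')$. By convexity,
$$u_i^{2\eta}(z)\le\rho s\,y_i'(z')\le Cs^{1-\nu}.\tag{5}$$

*The coefficients.* Let $R=z(\mathrm{Id}-zP'(y))^{-1}$, viewed as a matrix of power series. Its entries are algebraic and have nonnegative coefficients. They converge below $\rho$ by the spectral radius bound of section 9.2. If $P_2$ is the quadratic part of $P$, then
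$$u^\eta=R\,\big(P_2(u^\eta)+\eta\,Q(y+u^\eta)\big).$$

We claim that each entry of $u^{(j)}$ is a nonnegative combination of products of at most $4j-1$ entries of $y$ and $R$. For $j=1$ there are at most three factors. For $j>1$, induction shows that a term from $P_2$ has at most $1+(4j-2)$ factors, and a term from $Q$ has fewer. This proves the claim.

Writing $n=j+(n-j)$ in a convolution shows that, for series with nonnegative coefficients,
$$\|fg\|_z\le\|f\|_z\,g(z)+f(z)\,\|g\|_z .$$
Part 3 of Lemma 3 applies to the finitely many nonzero entries of $y$ and $R$. It gives $\|u_i^{(j)}\|_z\le Cj\,u_i^{(j)}(z)$, with $C$ independent of $j$. Using $j\le2^j$ and (5),
$$\|u^\eta_i\|_z\le C\,u_i^{2\eta}(z)\le Cs^{1-\nu}.\tag{6}$$

*Summation.* Take $\eta=AN^{-\kappa}$ and $s=(A/c_0)^{1/\kappa}/N$. For $n>2N$, (6) bounds the $n$th coefficient of $u_i^\eta$ by $CN^{\nu-2}z^{-n}$. Part 3 of Lemma 3, applied to $zy_i'$, gives the same bound for the $n$th coefficient of $y_i$. The root weights are bounded, so
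$$p_{\bar\theta}(\mathcal L_N)\le CN^{\nu-2}\sum_{n>2N}(1+A/N)^{n+1}z^{-n}\le C\tau_N .$$
The last step uses $\rho>1$ and $s=O(1/N)$. ∎

We next express the estimation error in the hidden basis, as in Hsu et al. (2009) and Cohen et al. (2014).

**Lemma 5.** *In the setting of Theorem 3, with probability at least $1-\delta$ there is a real array $\hat\theta$ such that $\hat p=p_{\hat\theta}$ and $|\hat\theta-\theta'|\le C/\sqrt M$ entrywise.*

*Proof.* By (5) at a fixed $s$, there is $\eta_0>0$ such that the mass of size-$n$ trees under $\theta+\eta_0$ decays exponentially in $n$. For large $N$ we have $\theta'\le\theta+\eta_0$. The per-tree statistics therefore have uniformly bounded variance. By dominated convergence, the $m_a$th singular value of $\Omega^a$ under $\theta'$ is at least $\sigma/2$ for large $N$.

By Chebyshev's inequality, with probability $1-\delta$ all empirical moments are within $C/\sqrt M$ of their means. Work on this event and fix the empirical projections $U^a,V^a$. For large $M$, both the empirical and population versions of $\Sigma^a$ have least singular value at least $\sigma/4$. The empirical and population versions of (1) thus differ by at most $C/\sqrt M$.

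Let $I^a$ have columns $E[\phi(t)\mid a(h)]$, and let $J^a$ have columns $E\sum_{v:\,a(h)}\psi(o_v)$, both under $\theta'$. Conditional independence gives
$$\Omega^a=I^aJ^{a\top},\qquad D^{a\to bc}=(J^a\otimes I^b\otimes I^c)\,\theta'_{a\to bc},$$
$$D^{a\to x}=J^a\theta'_{a\to x},\qquad D^a=I^a\pi'_a .$$
Put $G^a=U^{a\top}I^a$. Then $G^a$ and its inverse $J^{a\top}V^a(\Sigma^a)^{-1}$ have bounded norm. The population version of (1) equals
$$\big((G^a)^{-\top}\otimes G^b\otimes G^c\big)\theta'_{a\to bc},\qquad(G^a)^{-\top}\theta'_{a\to x},\qquad G^a\pi'_a .$$
Undo these changes of basis in the empirical tensors, and call the result $\hat\theta$. The changes cancel along every edge of a tree, so $\hat p=p_{\hat\theta}$. ∎

Let $\epsilon=C/\sqrt M$ be the bound in Lemma 5. The sample size condition ensures that $\epsilon\le N^{-\kappa}$. Since $p_\theta(t)$ is a polynomial with nonnegative coefficients,
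$$|\hat p(t)-p_{\theta'}(t)|\le p_{\theta'+\epsilon}(t)-p_{\theta'}(t)\le\epsilon N^\kappa\,p_{\theta'+N^{-\kappa}}(t).$$
Sum over $\mathcal L_N$ and apply Lemma 4 with $A+1$ in place of $A$. This proves Theorem 3. ∎

### 9.4 Proof of Theorem 4

Pre-terminal symbols have order zero. List the positive orders, with multiplicity, as $\alpha_{(1)}\le\dots\le\alpha_{(n)}$, and put $\alpha_{(0)}=0$. Fix $e\in[n]$, and let $S$ be the set of symbols in positions $e,\dots,n$.

For $z=\rho(1-s)$, weight each derivation from $i\in S$ by $z^{|t|}/y_i(z)$. The result is a PCFG whose binary rule probabilities are $z\,\theta(i'\to j\,l)\,y_jy_l/y_{i'}$. By convexity, its expected size is
$$\frac{zy_i'(z)}{y_i(z)}\le\frac{2\,y_i(\rho(1-s/2))}{s\,y_i(z)}\le\frac Cs .$$

Every such derivation has a node in $S$ whose two children are outside $S$. The expected number of these nodes is at least 1, so
$$1\le\frac Cs\,\max\frac{y_j(z)\,y_l(z)}{y_{i'}(z)},$$
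where the maximum is over rules $i'\to j\,l$ with $i'\in S$ and $j,l\notin S$. Letting $s\downarrow0$, some such rule has $\alpha_{i'}\le1+\alpha_j+\alpha_l$. Therefore
$$\alpha_{(e)}\le1+2\alpha_{(e-1)} .\tag{7}$$
It follows that $\alpha_{(n)}\le2^n-1$ and $\kappa\le2^{n+1}-1$. Since $n\le km$, the first claim holds.

For a rule $i\to j\,l$ of positive probability, we have $y_i\ge z\,\theta(i\to j\,l)\,y_jy_l$. Hence $\alpha_i\ge\alpha_j+\alpha_l$. In any derivation of positive probability, the order of the root is thus at least the sum of the orders of any set of nodes, none above another. So a repeatable in-terminal has a state of order zero. If all in-terminals are repeatable, then $n\le k(m-1)$, which proves the second claim.

In a right-branching grammar the left child has order zero, so (7) improves to $\alpha_{(e)}\le1+\alpha_{(e-1)}$. The orders of the at most $km$ in-terminal symbols then differ by at most $km-1$. Hence $\kappa\le km$. ∎

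### 9.5 Proof of Theorem 2

The first assertion is Lemma 2. We count in-terminal nodes with a variable $w$ and take orders at $w=1/r$. A tree with $n$ such nodes has $2n+1$ rules, so these orders agree with those of section 6.

In $\mathcal G'_0$ the background has order zero, by (3). Let $f^{(l)}$ be the series for $v_l$, and let $s_l$ be its stop probability. Then
$$f^{(1)}=\frac{s_1w}{\Delta(w)},\qquad\Delta(w)=1-\frac{rw}2\Big(1+\frac{b(w)}\beta\Big),$$
$$f^{(l)}=\frac{w\big(s_l+r^2(f^{(l-1)})^2\big)}{1-rw}\quad(l\ge2).$$
The function $\Delta$ is decreasing and has a simple zero at $1/r$. So $f^{(l)}$ has order $2^l-1$, and $\kappa=2K+1$. By Lemma 3, the probability $\ell_0(n)$ of having $n$ in-terminal nodes satisfies
$$\ell_0(n)\le Cr^nn^{K-1},\qquad p_0(\mathcal L_N)\le Cr^NN^{K-1}.\tag{8}$$

Consider derivations from $v_d$ with exactly one feedback rule, applied at a left child of $v_1$. Omit the factor $\eta$ and evaluate the stop probabilities at $\eta=0$. The generating function of these derivations is
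$$F(w)=\frac1{km}\left(\prod_{l=2}^d\frac{2r^2w\,f^{(l-1)}}{1-rw}\right)\cdot\frac{rw\,f^{(1)}}{2\beta\,\Delta(w)}\cdot r^2w\,(f^{(d)})^2 .$$
The three factors describe the descent to $v_1$, the marked step in its chain, and the feedback. Their orders are $K-1$, $2$ and $2K$. Lemma 3 gives
$$\sum_{n=N}^{N+L}F_n\ge cr^NN^{3K}.\tag{9}$$
Passing from $0$ to $\eta\le1/2$ multiplies each stop probability by at least $1-2\eta$. So
$$p_\eta(\mathcal L_N)\ge\sum_{n\ge N}(1-2\eta)^n\big(\ell_0(n)+\eta F_n\big).\tag{10}$$

**Part 1.** Take $\eta=AN^{-\kappa}$. By (8)–(10), $p_\eta(\mathcal L_N)/p_0(\mathcal L_N)\ge cA$ for large $N$, with $c$ independent of $A$. Choose $A=100/c$ and apply Lemma 2.

**Part 2.** The features have dimension $m$, so the projections cancel in $\hat p$, and we may take them to be identity matrices. Let $X$ be the vector of moment statistics of one tree. Let $\mu_\eta$ be its mean under $\mathcal G'_\eta$, and let $\hat\mu$ be its sample mean under $\mathcal G'_0$.

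Let $\Psi(\mu)$ be the value of $\hat p(\mathcal L_N)/p_0(\mathcal L_N)$ computed from moments $\mu$. The algorithm is exact on population moments, so
$$\Psi(\mu_\eta)=p_\eta(\mathcal L_N)/p_0(\mathcal L_N).$$

The array $\hat\theta$ of Lemma 5 is a rational function of $\mu$, regular at $\mu_0$. By Lemma 4, $\Psi$ is analytic and bounded by $C$ on the complex ball of radius $N^{-\kappa}$ around $\mu_0$. Let $\lambda=\nabla\Psi(\mu_0)$. Cauchy's estimates give $\|\lambda\|\le CN^\kappa$, and on the ball of half that radius,
$$|\Psi(\mu)-1-\lambda^\top(\mu-\mu_0)|\le CN^{2\kappa}\|\mu-\mu_0\|^2 .\tag{11}$$

By (8)–(10), for large $N$,
$$\liminf_{\eta\downarrow0}\frac{\Psi(\mu_\eta)-1}{\eta}\ge\frac{cr^NN^{3K}-Cr^NN^K}{p_0(\mathcal L_N)}\ge cN^\kappa .$$
By Cauchy–Schwarz and Lemma 2, $\|\mu_\eta-\mu_0\|\le C\eta$ and
$$|\lambda^\top(\mu_\eta-\mu_0)|^2\le100m\eta^2\,\mathrm{Var}_0(\lambda^\top X).$$
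Combining these with (11) and letting $\eta\downarrow0$ gives $\mathrm{Var}_0(\lambda^\top X)\ge cN^{2\kappa}$.

Tree sizes have exponential tails, so $X$ has a finite fourth moment. The variable $Z=\lambda^\top(\hat\mu-\mu_0)$ therefore satisfies
$$EZ^2\ge cN^{2\kappa}/M,\qquad EZ^4\le CN^{4\kappa}/M^2 .$$
By the Paley–Zygmund inequality, $|Z|\ge cN^\kappa/\sqrt M$ with probability at least some constant $2c_1>0$.

With probability at least $1-c_1$, we also have $\|\hat\mu-\mu_0\|^2\le C/M$. Suppose $M/N^{2\kappa}$ exceeds a large enough constant. On both events, (11) applies and its right side is at most $|Z|/2$. Then
$$\mathrm{err}_N\ge|\Psi(\hat\mu)-1|\ge|Z|/2 .\qquad∎$$

### 9.6 Proof of Theorem 5

Use a single word, and start in $S(m)$. The symbol $S(h)$ rewrites to $T\,S(h)$ with probability $\theta_h$. Otherwise it rewrites to $T\,S(h-1)$, or to $T\,T$ if $h=1$. An s-tree is determined by its number of in-terminal nodes, whose generating function is
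$$f(w)=w^m\,\Phi(1)/\Phi(w),\qquad\Phi(w)=\prod_h(1-\theta_hw).$$

Fix a monic polynomial $g$ of degree $m$ with distinct roots in $(0,1)$. Choose $\gamma>0$ so small that $g-\gamma$ and $g+\gamma$ also have all their roots in $(0,1)$. Call these roots $\xi^+_h$ and $\xi^-_h$ respectively, in increasing order. Then $\xi^+_m>\xi^-_m$.

Set $\theta_h^\pm=(1+s\xi_h^\pm)/2$, where $s=A/N\le0.1$. Every nonzero parameter is at least $0.45$. Both grammars satisfy (2) around the grammar with $s=0$.

**Separability.** For $S$, let $\phi$ indicate the number $1,\dots,m$ of in-terminal nodes in the inside tree. Let $\psi$ indicate the depth $0,\dots,m-1$. State $h$ first becomes possible at inside size $h$ and at depth $m-h$. After reordering, $I^S$ and $J^S$ are therefore triangular with positive diagonal. Use constant features for $T$. By continuity on $0\le s\le0.1$, we have $\sigma\ge c$.

**Closeness.** We have $\Phi^\pm(w)=(sw/2)^m\big(g(\tfrac{2-w}{sw})\mp\gamma\big)$, so
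$$\Phi^-(w)-\Phi^+(w)=2\gamma\,(sw/2)^m .$$
On $|w|\le1.8$, both polynomials have modulus at least $0.01^m$. Thus $|f^+-f^-|\le Cs^m$ there, and Cauchy's estimate gives $|f^+_n-f^-_n|\le Cs^m\,1.8^{-n}$.

Both distributions are supported on $n\ge m$, where $f^-_n\ge0.45^n$. Since $1.8^2\cdot0.45>1$,
$$\chi^2(f^+\|f^-)\le Cs^{2m}.$$

**Long trees.** Expanding the generating function gives
$$f^\pm_{n+m}=\Phi^\pm(1)\,2^{-n}\sum_{n_1+\dots+n_m=n}\ \prod_h(1+s\xi_h^\pm)^{n_h}.$$
Choose $\epsilon>0$ with $(1-\epsilon)\xi_m^+>\xi_m^-$. The sum for $f^-$ is at most $\binom{n+m-1}{m-1}(1+s\xi^-_m)^n$. Keeping only the terms with $n_m\ge(1-\epsilon)n$, the sum for $f^+$ is at least
$$\binom{\lfloor\epsilon n\rfloor+m-1}{m-1}(1+s\xi_m^+)^{(1-\epsilon)n}.$$
For $n\ge m$ and small $s$, it follows that
$$f^+_{n+m}/f^-_{n+m}\ge0.9^m(\epsilon/2)^{m-1}e^{csn},$$
with $c$ independent of $A$. Choose $A$ so that this is at least 100 for all $n\ge N/2$. For large $N$, the pair is then $(N,M)$-hard whenever $M\le cN^{2m}$. ∎
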